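# How sparse can the design be in sparse binary regression?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many nonzero entries per column a design matrix needs before $k$ sufficiently strong signals among $p$ covariates can be detected in binary regression. The link is symmetric, there is no intercept, the risk is minimax and the sample size is unrestricted. For one-way ANOVA designs and $k=p^{1-\alpha}$ with $\alpha>1/2$, order $\log p$ entries are known to be necessary. We show that over all designs a bounded number suffices for each $\alpha<1$. If there are exactly $k$ signals and real entries are allowed, the least such number is within $2$ of $2/(1-\alpha)$. If there are at least $k$ signals, where $1\le k\le\sqrt p$, it has order $\log p/\log(k+\log p)$. For $1/2<\alpha<1$, this order is attained at constant signal strength by a binary design that adds $o(p)$ rows to the ANOVA design with two replicates. Its rows have at most $p^{2\alpha-1+\varepsilon}$ nonzero entries, and no design with $o(\log p)$ entries per column can lower the exponent $2\alpha-1$.

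## 1. Introduction

Whether a few covariates among many affect a response is a basic question of high-dimensional inference. In Gaussian linear regression with weakly correlated covariates, the answer is governed by a threshold on signal strength [Ingster, Tsybakov and Verzelen (2010), Arias-Castro, Candès and Plan (2011)]. Binary responses bring a second obstacle, since a large effect can do no more than fix the outcomes of the subjects it reaches. This matters in studies of rare genetic variants, where each variant has few carriers and so each column of the design has few nonzero entries.

Mukherjee, Pillai and Lin (2015), cited below as MPL, quantified this obstacle. Suppose that there are $k=p^{1-\alpha}$ signals with $\alpha>1/2$. They proved that in a one-way ANOVA design with $r\ll\log p$ replicates, no test has power at any signal strength, and they obtained similar results for block and banded designs. They call $1/r$ the design matrix sparsity index.

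In this paper we ask how much of the obstacle is due to the sparsity of the columns and how much to the particular layouts. Call the largest number of nonzero entries in a column the *column weight*, and define the *row weight* likewise. What is the least column weight for which *some* design permits detection? We obtain three answers, all for minimax risk and with no restriction on the sample size.

First, against exactly $k=\lceil p^{1-\alpha}\rceil$ sufficiently strong signals, $0<\alpha<1$, the least column weight $r^*(\alpha)$ among real matrices satisfies

$$\Big|\,r^*(\alpha)-\frac{2}{1-\alpha}\,\Big|\le 2. \tag{1.1}$$

Three entries per column never permit detection for $\alpha>1/2$. Six entries permit it for all $\alpha<2/3$, and for all $\alpha<3/5$ with a binary matrix. The main work lies in the lower bound, which must cover every placement of the entries and every choice of their values.

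Second, against at least $k$ signals, which is the alternative used by MPL, the least column weight among real matrices has order

$$\frac{\log p}{\log(k+\log p)},\qquad 1\le k\le\sqrt p.$$

Thus order $\log p$ is never required. Even for $k=1$ the answer is of order $\log p/\log\log p$.

Third, we identify what the layouts of MPL lack. For $1/2<\alpha<1$ and column weight $o(\log p)$, detection requires row weight at least $p^{2\alpha-1-o(1)}$. A binary design of bounded column weight comes arbitrarily close to this exponent at constant signal strength.

To our knowledge, this optimization over designs has not been studied. Ma, Cai and Li (2021) treat global testing in logistic regression with random covariates. Mukherjee, Mukherjee and Yuan (2018) study how dependence among binary outcomes affects detection, whereas our outcomes are independent. Arias-Castro (2012) optimizes the design for detection in the Gaussian linear model. He repeats a few dense random rows and averages the risk over the design. We also repeat rows, but need one sparse design that works for every signal. Column weight has been studied for recovery in group testing [Gandikota et al. (2019)] and for norm-preserving maps [Nelson and Nguyễn (2013)]. In those problems it is traded against the number of rows, which our lower bounds leave free. The combinatorial ideas that we borrow are credited where they are used.

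Section 2 sets up the problem, and Section 3 gives conditions for nondetectability. Sections 4 and 5 introduce our designs and tests. Sections 6 and 7 give the thresholds for exactly $k$ and for at least $k$ signals. Section 8 describes what remains open, and the Appendix contains the proofs.

## 2. Preliminaries

Let $\mathbf X\in\mathbb R^{n\times p}$ be a known matrix with rows $\mathbf x_i^t$. We observe independent $y_1,\dots,y_n\in\{0,1\}$ with

$$\mathbb P_\beta(y_i=1)=\theta(\mathbf x_i^t\beta),$$

where $\theta$ is a fixed distribution function satisfying $\theta(t)+\theta(-t)=1$. No smoothness is needed.

For $A>0$, let $\Theta^A_{=k}$ be the set of vectors with exactly $k$ nonzero coordinates, each of absolute value at least $A$. Let $\Theta^A_k=\bigcup_{s\ge k}\Theta^A_{=s}$. The risk of a test $\phi$ of $H_0:\beta=0$ against an alternative $\Theta$ is

$$\mathbb P_0(\phi=1)+\sup_{\beta\in\Theta}\mathbb P_\beta(\phi=0).$$

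Limits are taken as $p\to\infty$. A sequence of designs *detects* $\Theta_k$ if, for some strengths $A=A_p$, some tests have risk tending to $0$ against $\Theta_k^A$. It is *blind* to $\Theta_k$ if, for all strengths $A_p$ and all tests, the risk has limit inferior at least $1$. We use the same terms for $\Theta_{=k}$. A lower bound against $\Theta^A_{=k}$ also holds against $\Theta^A_k$.

### 2.1. Notation

Put $z_i=2y_i-1$ and $g=2\theta-1$, so that $\mathbb E_\beta z_i=g(\mathbf x_i^t\beta)$. The function $g$ is odd and nondecreasing, and it tends to $1$ at $+\infty$. For the matrix under discussion, $\Gamma_j$ is the set of rows in which column $j$ is nonzero, and $\Gamma(S)=\bigcup_{j\in S}\Gamma_j$. We write $[p]=\{1,\dots,p\}$.

## 3. Nondetectability for arbitrary sparse designs

We begin with a sufficient condition for nondetectability. It may be checked on any subset of the columns, after a small set of rows has been discarded.

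**Theorem 3.1.** *Let $\mathbf X$ have column weight at most $r$, where $r\ge1$. Let $k\ge2$ and $\lambda\ge2\log_2k$. Suppose that $J\subset[p]$ and $R\subset[n]$ satisfy the following conditions, with $L_j=\Gamma_j\setminus R$:*

- *(C1) $|J|\ge k\lambda$ and $|R|\le k/\lambda$;*
- *(C2) each row lies in $L_j$ for at most $|J|/(k\lambda)$ columns $j\in J$;*
- *(C3) each pair of distinct rows lies in $L_j$ for at most $|J|/(k^2\lambda)$ columns $j\in J$.*

*Then for every $A>0$, every test has risk at least $1-8(2^r/\lambda)^{1/2}$ against $\Theta^A_{=k}$.*

The idea is that an outcome fixed by a coefficient of random sign is still a fair coin, so the evidence lies in pairs of outcomes. The $O(k)$ pairs affected by the signals stand out only if they come from a pool of about $k^2$ pairs or fewer, and (C3) excludes this. The rows in $R$ are silenced by choosing the magnitudes of the coefficients so that $\mathbf x_i^t\beta=0$ for $i\in R$. The proof shows that this can be done while the signs remain essentially independent.

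**Example 1 (Restricted row weight).** If the row weight is at most $Q$, we may take $J=[p]$, $R=\emptyset$ and $\lambda=p/(k^2Q)$. This gives the following result.

**Theorem 3.2.** *Let $\mathbf X$ have column weight at most $r$ and row weight at most $Q$, where $r,Q\ge1$. If $k\ge2$ and $p\ge2k^2Q\log_2k$, then for every $A>0$, every test has risk at least $1-8k(2^rQ/p)^{1/2}$ against $\Theta^A_{=k}$.*

Unlike Theorems 3.2 and 3.3 of MPL, this makes no assumption on the positions of the nonzero entries.

**Example 2 (Unrestricted row weight).** Suppose that (C3) fails because most columns contain one of about $k^2$ popular pairs of rows. We can move slightly fewer than $k$ of these pairs into $R$ and keep only the columns that contain one of them. This costs a factor of about $k$ in the number of columns, and it removes two entries from each column kept. It can therefore happen at most $\lfloor r/2\rfloor$ times.

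**Theorem 3.3.** *Let $r\ge1$, $k\ge2$ and $2\log_2k\le\lambda\le k/r$, and suppose that*

$$p\ge(16r^3\lambda^2)^{r+1}\,k^{\lfloor r/2\rfloor+1}.$$

*Then for every design of column weight at most $r$ and every $A>0$, every test has risk at least $1-8(2^r/\lambda)^{1/2}$ against $\Theta^A_{=k}$.*

The next bound has a worse exponent, but it remains useful when $k$ is small and $r$ grows.

**Theorem 3.4.** *Let $r,k\ge1$ and $m\ge k+r$ be integers with $p\ge m^{4(r+1)}$. Then for every design of column weight at most $r$ and every $A>0$, every test has risk at least $1-2m^{-1/2}$ against $\Theta^A_k$.*

## 4. Design matrices

Theorem 3.1 suggests what a good design should do. It should direct the signals into fewer than $k^2$ pairs of subjects, and it should prevent them from cancelling there.

**Definition 4.1.** Let $\mathbf B\in\mathbb R^{N\times p}$ have rows $\mathbf b_v^t$. The *twin design* of $\mathbf B$ is the $2N\times p$ matrix in which each row of $\mathbf B$ appears twice.

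We take $\mathbf B$ from an expander graph. The following existence statement is a standard first moment calculation; compare Proposition 3 of Golovnev, Gur and Shinkar (2023).

**Lemma 4.2.** *Let $d$ and $m$ be positive integers, and let $1\le\gamma\le d$ and $1\le K\le m$. Suppose that*

$$12\cdot2^d\,p\le K(m/K)^\gamma. \tag{4.1}$$

*Then there is a binary $dm\times p$ matrix with $d$ ones per column and row weight at most $\max\{6p/m,\log_2(2dm)\}$, such that $|\Gamma(S)|\ge(d-\gamma)|S|$ whenever $|S|\le K$.*

Call a matrix *generic* if its nonzero entries lie in $[1,2]$ and are algebraically independent over $\mathbb Q$. Every pattern of nonzero entries is realized by a generic matrix.

**Lemma 4.3.** *Let $\beta\in\Theta^A_{=s}$ have support $S$.*

1. *If $\mathbf B$ is binary with $d$ ones per column, then $|\mathbf b_v^t\beta|\ge A$ for at least $2|\Gamma(S)|-ds$ rows $v$.*
2. *If $\mathbf B$ is generic, then $|\mathbf b_v^t\beta|\ge A/C_{\mathbf B}$ for more than $|\Gamma(S)|-s$ rows $v$, where $C_{\mathbf B}\ge1$ depends only on $\mathbf B$.*

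Part 1 is the unique neighbor argument of Sipser and Spielman (1996). Part 2 needs less expansion. Khajehnejad et al. (2011) perturbed adjacency matrices for the same purpose in compressed sensing.

## 5. Tests

In the twin design of $\mathbf B$, let $z_v$ and $z_v'$ be the two signed outcomes for row $v$. The *concordance test* with threshold $\tau$ rejects when

$$\sum_{v=1}^N z_vz_v'>\tau\sqrt N.$$

This is the generalized likelihood ratio test of MPL for two replicates, applied to the rows of $\mathbf B$ in place of single covariates. The products $z_vz'_v$ are independent, with means $g(\mathbf b_v^t\beta)^2\ge0$ and variances at most $1$. By Chebyshev's inequality, the type I error is at most $\tau^{-2}$. So is the type II error at every $\beta$ satisfying

$$\sum_{v=1}^N g(\mathbf b_v^t\beta)^2\ge2\tau\sqrt N. \tag{5.1}$$

When several twin designs are stacked, we reject if any of their tests rejects.

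## 6. Detection boundary for exactly $k$ signals

**Theorem 6.1.** *Fix $\alpha\in(0,1)$ and an integer $r\ge2$. Put $k=\lceil p^{1-\alpha}\rceil$ and $d=\lfloor r/2\rfloor$.*

1. *If $\alpha>1-1/(d+1)$, every sequence of designs of column weight at most $r$ is blind to $\Theta_{=k}$.*
2. *If $\alpha<1-1/\max(d,2)$, some sequence of real designs of column weight at most $r$ detects $\Theta_{=k}$.*
3. *If $d\ge3$ and $\alpha<1-2/(d+2)$, some sequence of binary designs of column weight at most $r$ detects $\Theta_{=k}$, at any fixed strength $A$ with $\theta(A)>1/2$.*

Let $r^*(\alpha)$ be the least integer $r$ for which some sequence of designs of column weight at most $r$ detects $\Theta_{=k}$, and put $x=1/(1-\alpha)$. Part 1, whose proof also covers $r=1$, excludes every $r<2x-2$. Part 2 applies to $r=2\lfloor x\rfloor+2$. Together they prove (1.1).

**Remark 6.2.** For $r=2$ and $r=3$, the critical sparsity is exactly $\alpha=1/2$. For $\alpha\ge1/2$, part 3 shows that binary designs need column weight at most $4/(1-\alpha)-2$.

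## 7. Detection boundary for at least $k$ signals

A twin design with few rows can be silenced by a denser signal. We therefore stack one twin design for each range of sparsities. Their column weights decrease geometrically, so the total has the order of the first term.

### 7.1. Column weight

**Theorem 7.1.** *Let $1\le k=k_p\le\sqrt p$, and put $\ell=\log p/\log(k+\lceil\log p\rceil)$.*

1. *Every sequence of designs of column weight at most $\ell/8$ is blind to $\Theta_k$.*
2. *For an absolute constant $C$, some sequence of real designs of column weight at most $C\ell$ detects $\Theta_k$. If $k\ge\sqrt{\log p}$, the designs can be binary, and any fixed $A$ with $\theta(A)>1/2$ suffices.*

### 7.2. Row weight

**Theorem 7.2.** *Fix $\alpha\in(1/2,1)$ and $\varepsilon\in(0,2\alpha-1)$, and put $k=\lceil p^{1-\alpha}\rceil$.*

1. *Every sequence of designs of column weight $o(\log p)$ and row weight at most $p^{2\alpha-1-\varepsilon}$ is blind to $\Theta_k$.*
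2. *Some sequence of binary designs of column weight at most $152/(1-\alpha)$ and row weight at most $p^{2\alpha-1+\varepsilon}$ detects $\Theta_k$, at any fixed $A$ with $\theta(A)>1/2$. Each consists of the ANOVA design with two replicates and $o(p)$ further rows.*

**Remark 7.3.** Theorem 3.2 of MPL shows that further rows do not rescue an ANOVA design with few replicates, provided that together they involve only $o(p)$ columns. Part 2 shows that a bound of $o(p)$ on the *number* of further rows would not be enough.

## 8. Discussions

The $\log p$ requirement in sparse binary regression comes from sparse rows and sparse columns acting together. Once rows may have many nonzero entries, and the number of signals is known, each further pair of real entries per column multiplies the number of covariates that can be handled by about $k$.

Several gaps remain. The bound (1.1) does not determine $r^*(\alpha)$ exactly. In particular, we do not know whether four or five entries per column permit detection for some $\alpha>1/2$. For binary designs, the coefficient of $1/(1-\alpha)$ is shown only to lie between $2$ and $4$. Against at least $k$ signals we obtain only the order.

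Our generic designs need a signal strength that depends on $C_{\mathbf B}$, which we have not bounded. Our lower bounds use coefficients of large and unequal magnitudes, as the alternatives permit, so they are not statements about priors with values $\pm A$. Finally, our designs are constructed, and we make no claim that observed genotype matrices resemble them.

## Appendix: Proofs

### A.1. Two lemmas

Let $\mathbb P^\infty_\beta=\lim_{M\to\infty}\mathbb P_{M\beta}$. Under this law, $z_i=\operatorname{sgn}(\mathbf x_i^t\beta)$ when $\mathbf x_i^t\beta\ne0$, and the other $z_i$ are independent fair signs.

**Lemma A.1.** *Let $\mu$ be a random law on $\{\pm1\}^n$. Suppose that, with probability at least $1-\delta$, it equals $\mathbb P^\infty_\beta$ for some $\beta$ with exactly $k$ nonzero coordinates. Put $\bar\mu=\mathbb E\mu$ and $c(V)=\int\prod_{i\in V}z_i\,d\bar\mu$ for $V\subset[n]$. Then for every $A>0$, every test has risk at least*

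$$1-\delta-\tfrac12\Big(\sum_{V\ne\emptyset}c(V)^2\Big)^{1/2}$$

*against $\Theta^A_{=k}$. The same holds with "at least $k$" and $\Theta^A_k$.*

*Proof.* For such a $\beta$, the vector $M\beta$ lies in the alternative for all large $M$. The worst type II error of $\phi$ is therefore at least $\mathbb P_\beta^\infty(\phi=0)$. Averaging shows that it is at least $\bar\mu(\phi=0)-\delta$. With $f=d\bar\mu/d\mathbb P_0$, the risk is thus at least $1-\delta-\frac12\mathbb E_0|f-1|$. Now apply the Cauchy–Schwarz inequality and Parseval's identity $\mathbb E_0(f-1)^2=\sum_{V\ne\emptyset}c(V)^2$. ∎

The next lemma shows that a few linear constraints need hardly restrict the signs of a solution.

**Lemma A.2.** *Let $u_j\in\mathbb R^\nu$ for $j\in I$, where $|I|\ge2k$. Let $\kappa\ge1$ be an integer with $\kappa\nu\le k$. Then there is a set $S\subset I$ of size $k$ with the following property. For all but a fraction at most $2\nu^22^{-\kappa}$ of $\sigma\in\{\pm1\}^S$, some $b\in\mathbb R^S$ satisfies $\sum_{j\in S}b_ju_j=0$ and $\sigma_jb_j\ge1$ for every $j\in S$.*

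We use the base packing theorem of Edmonds (1965). It states that a finite indexed family $E$ of vectors contains $\kappa$ disjoint bases of its span if and only if

$$|E\setminus F|\ge\kappa(\operatorname{rank}E-\operatorname{rank}F)\quad\text{for all }F\subset E.$$

The sampling step below follows Karger (1998). The comparison of lines with rays adapts the argument of McDiarmid (1981) for randomly oriented graphs; see also Kozma and Moran (2013).

*Proof.* Choose $E\subset I$ to maximize $|E|-\kappa\operatorname{rank}E$, and let $W$ be its span. Comparison with $I$ gives $|E|\ge2k-\kappa\nu\ge k$. Comparison with subsets of $E$ gives Edmonds' condition. So $E$ contains $\kappa$ disjoint bases of $W$, with at most $k$ elements in total. Extend their union to a set $S\subset E$ of size $k$.

Retain each element of $S$ independently with probability $1/2$, examining the $\kappa$ bases in turn. If the vectors retained so far span a subspace of codimension $c$ in $W$, the next basis contains $c$ vectors that are independent modulo that subspace. Each basis therefore at least halves the expected codimension. Hence the retained vectors fail to span $W$ with probability at most $\nu2^{-\kappa}$.

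Their span is a sum of independent random sets, the $j$th being $\mathbb Ru_j$ or $\{0\}$ with equal probability. Replace these sets one at a time by the rays $[0,\infty)\sigma_ju_j$, where the $\sigma_j$ are independent fair signs. We claim that no replacement decreases the probability that the sum contains a fixed $w\in W$.

To see this, condition on the sum $H$ of the other sets. If $w\in H$, or if $w\notin H+\mathbb Ru_j$, nothing changes. Otherwise the probability was $1/2$. It is now at least $1/2$, since one of the two rays works. This proves the claim.

Apply the claim to the elements of a basis of $W$ and to their negatives. With probability at least $1-2\nu^22^{-\kappa}$, the convex cone generated by the $\sigma_ju_j$ is all of $W$. In that case $-\sum_j\sigma_ju_j=\sum_ja_j\sigma_ju_j$ for some $a_j\ge0$, and we take $b_j=\sigma_j(1+a_j)$. ∎

### A.2. Proof of Theorem 3.1

We may assume that $\lambda\ge2^{r+6}$, since otherwise the bound is trivial.

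*The prior.* Draw $j_1,\dots,j_{4k}$ independently and uniformly from $J$. Say that draw $a$ *clashes* if, for some $a'\ne a$, either $j_a=j_{a'}$ or $L_{j_a}\cap L_{j_{a'}}\ne\emptyset$. By (C1) and (C2), a given draw clashes with probability at most $4(r+1)/\lambda$. By Markov's inequality, more than half of the draws clash with probability at most $8(r+1)/\lambda$. In that event set $\mu=\mathbb P_0$.

Otherwise, apply Lemma A.2 to the columns whose draws do not clash, with $u_j=(X_{ij})_{i\in R}$ and $\kappa=\lfloor\lambda\rfloor$. This is allowed by (C1). It gives a set $S$ of $k$ columns whose sets $L_j$ are disjoint. Only now draw $\sigma$ uniformly from $\{\pm1\}^S$. Let $\mu$ be the law under which

$$z_i=\sigma_j\operatorname{sgn}(X_{ij})\qquad(i\in L_j,\ j\in S),$$

and all other $z_i$ are independent fair signs.

Whenever the vector $b$ of Lemma A.2 exists, $\mu=\mathbb P^\infty_b$, where $b$ is extended by zeros. Since $2^\lambda\ge k^2$, it fails to exist with probability at most $2(k/\lambda)^22^{1-\lambda}\le4/\lambda^2$. Lemma A.1 therefore applies with

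$$\delta=\frac{8(r+1)}{\lambda}+\frac4{\lambda^2}\le\frac{2^{r+4}}\lambda. \tag{A.1}$$

*The moments.* A *block* is a nonempty set of rows of even size. For a block $U$, put

$$q(U)=4k\,\frac{|\{j\in J:U\subset L_j\}|}{|J|}.$$

Fix $V\ne\emptyset$. Given $S$, the mean of $\prod_{i\in V}z_i$ over $\sigma$ and the fair signs vanishes unless the nonempty sets $V\cap L_j$, $j\in S$, form a partition of $V$ into blocks. A given partition $\pi$ arises only if its blocks lie in the sets $L_{j_a}$ of distinct draws. By a union bound, this has probability at most $w(\pi)=\prod_{U\in\pi}q(U)$. Thus $|c(V)|\le\sum_\pi w(\pi)$, and

$$\sum_{V\ne\emptyset}c(V)^2\le\sum_{(\pi,\pi')}w(\pi)w(\pi').$$

The last sum is over ordered pairs of partitions into blocks of a common nonempty set.

Given such a pair, join a block of $\pi$ to a block of $\pi'$ when they intersect. The pair is determined by the connected components of this bipartite graph, and its weight is the product of their weights. If $\Sigma$ denotes the total weight of the connected pairs, it follows that

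$$\sum_{V\ne\emptyset}c(V)^2\le e^\Sigma-1. \tag{A.2}$$

*The connected pairs.* Each $L_j$ contains at most $2^{r-1}$ blocks, and each block contains a pair of rows. Together with (C2) and (C3), this gives

$$\sum_Uq(U)\le2^{r+1}k,\qquad\max_i\sum_{U\ni i}q(U)\le\frac{2^{r+1}}\lambda,\qquad\max_Uq(U)\le\frac4{k\lambda}. \tag{A.3}$$

Explore a connected pair as follows. Begin with the block of $\pi$ that contains the smallest row. Call a row *open* if exactly one of its two blocks has been explored. At each step, explore the other block of the smallest open row. By connectedness, this lists all the blocks as $U_1,\dots,U_v$, with $v\ge2$.

The list determines the pair, because each new block belongs to the partition opposite to the one that opened its row. Given its predecessors, each of $U_2,\dots,U_{v-1}$ must contain a specified row. The last block is completely determined, since it is the set of rows still open. Using the three bounds in (A.3) for the first, the intermediate and the last blocks, we obtain

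$$\Sigma\le2^{r+1}k\cdot\frac4{k\lambda}\sum_{v\ge2}\Big(\frac{2^{r+1}}\lambda\Big)^{v-2}\le\frac{2^{r+4}}\lambda\le\frac14.$$

In particular, $e^\Sigma-1\le2\Sigma$. By (A.1) and (A.2), each of the two error terms in Lemma A.1 is at most $4(2^r/\lambda)^{1/2}$. ∎

### A.3. Proof of Theorem 3.3

We construct sets $J$ and $R$ satisfying (C1)–(C3). Passing to the columns that meet a few selected rows is the cell sampling idea [Siegel (2004), Golovnev, Gur and Shinkar (2023)]. Here we apply it only to the rows and pairs that obstruct (C2) or (C3).

Put $D=16r^3\lambda^2$ and $h=\lfloor k/(r\lambda)\rfloor\ge k/(2r\lambda)$. We maintain $J$, $R$ and an integer $w\ge0$ such that

$$|L_j|\le w\ \ (j\in J),\qquad|R|\le(r-w)h,\qquad|J|\ge D^{w+1}k^{\lfloor w/2\rfloor+1}. \tag{A.4}$$

This holds initially with $J=[p]$, $R=\emptyset$ and $w=r$.

Call a row *heavy* if it lies in $L_j$ for more than $|J|/(2k\lambda)$ columns $j\in J$. Call a pair of rows heavy if it lies in $L_j$ for more than $|J|/(2k^2\lambda)$ such columns. Counting incidences shows that there are at most $2rk\lambda$ heavy rows and at most $r^2k^2\lambda$ heavy pairs. At least one of three cases occurs.

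*Case 1: at least half of the sets $L_j$ contain no heavy row and no heavy pair.* Keep these columns and stop. Conditions (C2) and (C3) hold by the definition of heaviness. Condition (C1) holds because $Dk/2\ge k\lambda$ and $rh\le k/\lambda$.

*Case 2: at least a quarter of the sets $L_j$ contain a heavy row.* Assign each such column to one of its heavy rows. Select the $h$ heavy rows with the most assigned columns, or all of them if there are fewer than $h$. Add them to $R$, and keep only the columns assigned to them. The number kept is at least

$$\frac{|J|}4\cdot\frac h{2rk\lambda}\ge\frac{|J|}D.$$

So (A.4) holds with $w-1$ in place of $w$.

*Case 3: at least a quarter of the sets $L_j$ contain a heavy pair.* Proceed in the same way with $h$ heavy pairs, adding at most $2h$ rows to $R$. The number of columns kept is at least

$$\frac{|J|}4\cdot\frac h{r^2k^2\lambda}\ge\frac{|J|}{Dk}.$$

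So (A.4) holds with $w-2$ in place of $w$.

Case 2 requires $w\ge1$ and Case 3 requires $w\ge2$. The process therefore ends in Case 1, and Theorem 3.1 applies. ∎

### A.4. Proof of Theorem 3.4

We begin with the maximality argument used for sunflowers by Alweiss et al. (2021). Choose a set of rows $R$ that is maximal under inclusion, subject to being contained in $\Gamma_j$ for at least $pm^{-4|R|}$ columns $j$. The empty set qualifies, so $R$ exists. Let $J=\{j:R\subset\Gamma_j\}$ and $L_j=\Gamma_j\setminus R$. Then $|R|\le r$ and $|J|\ge m^4$. By maximality, a uniformly chosen $j\in J$ satisfies

$$\Pr(U\subset L_j)\le m^{-4|U|}\quad\text{for every set of rows }U. \tag{A.5}$$

Draw $j_1,\dots,j_m$ independently and uniformly from $J$, and put $L=\bigcup_aL_{j_a}$. The draws are distinct except with probability at most $m^{-2}$. If they are not distinct, set $\mu=\mathbb P_0$.

If they are distinct, consider the vectors $b$ supported on them for which $\mathbf x_i^tb=0$ for all $i\in R$. These form a space of dimension at least $m-r\ge k$, so one of them has at least $k$ nonzero coordinates. Set $\mu=\mathbb P_b^\infty$ for such a $b$.

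In either case, the outcomes outside $L$ are independent fair signs under $\mu$, so $|c(V)|\le\Pr(V\subset L)$. Summing (A.5) over the $m^{|V|}$ ways to assign the elements of $V$ to the draws gives $\Pr(V\subset L)\le m^{-3|V|}$. Since $|L|\le mr\le m^2$,

$$\sum_{V\ne\emptyset}c(V)^2\le\mathbb E\sum_{\emptyset\ne V\subset L}m^{-3|V|}\le(1+m^{-3})^{m^2}-1\le\frac2m.$$

Lemma A.1 completes the proof. ∎

### A.5. Proofs of Lemmas 4.2 and 4.3

*Proof of Lemma 4.2.* Split the rows into $d$ groups of size $m$. In each column, place a one at a uniformly chosen row of each group, all choices being independent.

Fix a set $S$ of size $s\le K$, and reveal its $ds$ choices in turn. Each repeats an earlier row with conditional probability at most $s/m$. The event $|\Gamma(S)|<(d-\gamma)s$ requires more than $\gamma s$ repeats, so it has probability at most $2^{ds}(s/m)^{\gamma s}$. By (4.1) and $\gamma\ge1$, the probability that some $S$ fails is at most

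$$\sum_{1\le s\le K}\Big\{\frac{ep}s\,2^d\Big(\frac sm\Big)^\gamma\Big\}^s\le\sum_{s\ge1}\Big(\frac e{12}\Big)^s<\frac13.$$

The number $Y$ of ones in a given row is binomial with mean $p/m$, so $\Pr(Y\ge t)\le2^{-t}$ for $t\ge6p/m$. A union bound over the $dm$ rows shows that the row weight condition fails with probability at most $1/2$. Some realization therefore has both properties. ∎

*Proof of Lemma 4.3.* For part 1, let $u$ be the number of rows meeting exactly one column of $S$. Each of these has $|\mathbf b_v^t\beta|\ge A$. Counting ones gives $u+2(|\Gamma(S)|-u)\le ds$, as required.

For part 2, let $C_{\mathbf B}\ge1$ bound the $\ell_\infty\to\ell_\infty$ norms of the inverses of all invertible square submatrices of $\mathbf B$. Suppose that $s$ rows of $\Gamma(S)$ satisfy $|\mathbf b_v^t\beta|<A/C_{\mathbf B}$. For a set $Z$ of these rows, let $S(Z)$ be the set of columns of $S$ that they meet. Choose a minimal nonempty $Z$ with $|S(Z)|\le|Z|$. One exists, since the set of all $s$ rows qualifies.

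Every nonempty proper subset $Z'$ of $Z$ has $|S(Z')|>|Z'|$, and every row of $Z$ meets $S$. It follows that $|S(Z)|=|Z|$, and Hall's theorem gives a perfect matching between $Z$ and $S(Z)$. The determinant of the corresponding submatrix is then a nonzero integer polynomial in its nonzero entries, so it does not vanish.

The rows in $Z$ involve no nonzero coordinate of $\beta$ outside $S(Z)$. Inverting the submatrix gives $|\beta_j|<A$ for $j\in S(Z)$, which is a contradiction. ∎

### A.6. Proof of Theorem 6.1

Put $x=1/(1-\alpha)$, so that $p=(1+o(1))k^x$.

*Part 1.* Here $x>d+1$. For large $p$, Theorem 3.3 applies with $\lambda=2\log_2k$, which tends to infinity.

*Part 2.* If $d\le2$, then $k\gg\sqrt p\log p$. The twin design of the identity matrix then satisfies (5.1) with $\tau=\log p$, for any fixed $A$ with $g(A)>0$.

Now let $d\ge3$, so that $x<d$. Choose $\eta\in(0,1/2)$ with

$$1+(1-\eta)(d-1-\eta)>x.$$

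For large $p$, condition (4.1) holds with $K=k$, $m=\lceil k^{2-\eta}\rceil$ and $\gamma=d-1-\eta$. Let $\mathbf B$ be a generic matrix with the pattern supplied by Lemma 4.2, and choose $A$ so that $g(A/C_{\mathbf B})\ge1/2$.

Every set of $k$ columns meets at least $(1+\eta)k$ rows. By Lemma 4.3(2), the left side of (5.1) is at least $\eta k/4$ throughout $\Theta^A_{=k}$. With $\tau=\log p$, the right side is $O(k^{1-\eta/2}\log p)$. So the concordance test for the twin design, whose column weight is $2d\le r$, has vanishing risk.

*Part 3.* Here $x<1+d/2$. Choose $\eta\in(0,1/2)$ with $1+(1-\eta)(d/2-\eta)>x$. Apply Lemma 4.2 with $K=k$, $m=\lceil k^{2-\eta}\rceil$ and $\gamma=d/2-\eta\ge1$, and keep the matrix binary. By Lemma 4.3(1), the left side of (5.1) is at least $2\eta k\,g(A)^2$. We conclude as in part 2. ∎

### A.7. Proofs of Theorems 7.1 and 7.2

*Lower bounds.* For Theorem 7.1, put $r=\lfloor\ell/8\rfloor$ and $m=k+\lceil\log p\rceil$. If $r=0$, the design is zero and every test has risk $1$. Otherwise $m\ge k+r$ and $4(r+1)\le8r\le\ell$, so $m^{4(r+1)}\le p$. Theorem 3.4 applies, and $m\to\infty$.

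For Theorem 7.2, apply Theorem 3.2 with $Q=p^{2\alpha-1-\varepsilon}$. Here $k^2Q/p=O(p^{-\varepsilon})$ and $2^r=p^{o(1)}$.

*Upper bounds.* Fix $\eta\in(0,1/4]$, and put

$$k_0=\max\big\{k,\lceil\sqrt{\log p}\,\rceil\big\},\qquad k_t=k_0^{(3/2)^t}.$$

We stack twin designs of three kinds. Below, $s$ is the number of nonzero coordinates of $\beta\in\Theta^A_k$, the value $g(A)$ is bounded away from zero, and $p$ is large.

(a) For each $t\ge0$ with $k_t\le p^{1/2+\eta/8}$, take the binary matrix of Lemma 4.2 with

$$d_t=\Big\lceil\frac{24\log p}{\log k_t}\Big\rceil,\qquad m_t=\lceil k_t^{2-\eta}\rceil,\qquad K=k_t^{3/2},\qquad\gamma=d_t/3.$$

Condition (4.1) holds because $K\ge12$ and

$$2^{-d_t}(m_t/K)^\gamma\ge(k_t^{1/12}/2)^{d_t}\ge k_t^{d_t/24}\ge p.$$

If $k_t\le s\le k_{t+1}$, Lemma 4.3(1) bounds the left side of (5.1) below by $d_tk_tg(A)^2/3$. With $\tau=k_t^{\eta/4}$, the right side is at most $3d_tk_tk_0^{-\eta/4}$. Since $k_0\to\infty$, (5.1) holds uniformly in $t$.

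(b) Take the identity matrix, with $\tau=p^{\eta/16}$. Then (5.1) holds whenever $s\ge p^{1/2+\eta/8}$.

(c) Only if $k<k_0$, take also a generic $2k_0\times p$ matrix $\mathbf B$ with no zero entries, and choose $A$ so that $g(A/C_{\mathbf B})\ge1/2$. For $1\le s\le k_0$, Lemma 4.3(2) bounds the left side of (5.1) below by $k_0/4$. So (5.1) holds with $\tau=k_0^{1/4}$.

These ranges cover every $s\ge k$. The sum of $\tau^{-2}$ over all the tests is at most

$$\sum_{t\ge0}k_t^{-\eta/2}+p^{-\eta/8}+k_0^{-1/2},$$

which tends to zero. Hence the combined test has vanishing risk.

Since $d_t\le25\log p/\log k_t$, parts (a) and (b) together have column weight at most

$$2+150\,\frac{\log p}{\log k_0}. \tag{A.6}$$

This is $O(\ell)$, because $\log k_0\ge\frac14\log(k+\lceil\log p\rceil)$ for large $p$. Part (c) adds $4k_0=O(\sqrt{\log p})$, and it is present only when $\ell\asymp\log p/\log\log p$. It is absent when $k\ge\sqrt{\log p}$. This proves Theorem 7.1(2).

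For Theorem 7.2(2), take $\eta\le\varepsilon$. Now $k_0=k$, so the design is binary and (A.6) is at most $152/(1-\alpha)$. Part (b) is the ANOVA design with two replicates, and part (a) has $2\sum_td_tm_t=O(p^{1-\eta/4})$ rows. By Lemma 4.2, the row weight is

$$O(p/k^{2-\eta}+\log p)=O(p^{2\alpha-1+\eta/2}),$$

which is at most $p^{2\alpha-1+\varepsilon}$ for large $p$. ∎
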